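# A SHORT PROOF THAT LINEAR PROGRAMMING IN FIXED DIMENSION TAKES LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Megiddo showed that a linear program with $n$ constraints in three variables can be solved deterministically in $O(n)$ time. A short proof is given, valid for every fixed number of variables. As in the original result, arithmetic operations and comparisons on real numbers have unit cost. The algorithm follows Clarkson's scheme of adding violated constraints to a small subproblem. The first subproblem is found by an induction on the coordinates, and the process is ended after a fixed number of rounds by taking a convex combination of the solutions obtained. Infeasible, unbounded and degenerate programs are covered without perturbation or tie-breaking. The proof extends to convex quadratic programming in fixed dimension, and hence to the smallest enclosing circle. The constant factors are far too large for practical use.

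**Key words.** linear programming, linear time, fixed dimension, $\varepsilon$-net, Radon point, quadratic programming, smallest circle

## 1. Introduction.

Megiddo [M1] and, independently, Dyer [D] proved that linear programs in two and three variables are solvable in linear time, and Megiddo [M2] extended this to every fixed dimension. The purpose of this paper is to give a simpler proof of the general statement. Throughout, an arithmetic operation or a comparison of real numbers takes unit time.

**THEOREM.** *For every fixed $d$ there is a deterministic algorithm which, given a linear program with $d$ variables and $n$ constraints, in $O(n)$ time finds an optimal solution, reports that the program is infeasible, or finds a feasible half-line along which the objective tends to $-\infty$.*

The proofs in [M1], [D] and [M2] discard a fixed fraction of the constraints at each stage. They need a test for deciding on which side of a hyperplane the optimum lies, and a search procedure which locates the optimum relative to many hyperplanes with few tests. The algorithms of Clarkson [C] and Seidel [S] are simpler, but they are randomized. Clarkson solves the program for a sample of the constraints, adds the violated constraints, and repeats. Chazelle and Matoušek [CM] made this deterministic by computing an $\varepsilon$-net [HW] to serve as the sample.

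The simplest deterministic proof we know of is the first one in Chan's paper [Ch]. He divides the constraints into groups of constant size, enumerates the cells of the hyperplane arrangement of each group, and obtains a net for the group from the greedy hitting-set algorithm. The size of the net is controlled by the bound on the number of cells and the analysis of the greedy algorithm. The number of rounds is then bounded as in [C]: the optimum is determined by at most $d$ constraints, and each unsuccessful round adds one of them. This last argument requires every feasible subproblem to have a uniquely specified solution, so ties and unboundedness must be provided for.

We keep Clarkson's scheme and replace both parts of its justification. To obtain the net, we arrange the constraints in a table according to one coefficient and combine entries of the same row so as to eliminate that coefficient. No arrangement is counted or constructed, and no hitting set is computed. To end the process, we do not wait for it to converge. Each constraint is violated in at most one round, so after a fixed number of rounds a suitable convex combination of the solutions violates none. It does not matter which solutions the subproblems return. Apart from the solution of programs of constant size, the only outside result used for the theorem is linear-time selection [BFPRT], and this too can be avoided.

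Both steps have antecedents. It is known that nets of constant size can be computed in linear time, by way of $\varepsilon$-approximations [Ma1], so only the proof of Proposition 1 below is offered as new. Cutting segments by a separating line is the device used by Alon, Bárány, Füredi and Kleitman [ABFK] to construct weak nets in the plane; for induction on the dimension, see the exercises in [Ma2, § 10.4]. Pairing objects across a median occurs in [M1] and [M2], and in the work of Mulzer and Werner on Tverberg points [MW]. Our convex combination is the one in Radon's proof of Helly's theorem [R], which Clarkson et al. [CEMST] used to compute approximate center points. We do not know of an earlier use of the table to compute a net in linear time, or of Radon's combination to end Clarkson's process.

The whole proof of the theorem is in § 2. Quadratic programming, the smallest circle and separability are treated in § 3. The weighted center of a tree, which [M1] finds by a separate algorithm, is not considered. The Appendix contains two optional variants, one avoiding selection and one keeping the numbers short.

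## 2. Linear programming in $R^d$.

**2.1. Preliminaries.** We consider the problem

$$
\begin{aligned}
&\underset{x\in R^d}{\text{minimize}} && c\cdot x\\
&\text{s.t.} && a_i\cdot x\ge b_i \qquad (i=1,\dots,n).
\end{aligned}
$$

Let $H$ denote the set of its constraints. Every subset of $H$ defines a subproblem with the same objective.

It is convenient to treat points and half-lines together. A pair $z=(x,u)\in R^{2d}$ *satisfies* the $i$th constraint if

$$a_i\cdot x-b_i\ge 0\quad\text{and}\quad a_i\cdot u\ge 0,$$

and *violates* it otherwise. The pairs satisfying a given constraint form a convex set. An *answer* for $S\subseteq H$ is a pair which satisfies every constraint of $S$ and for which either

(i) $u=0$ and $x$ is optimal for $S$, or

(ii) $c\cdot u<0$.

In case (ii) the objective tends to $-\infty$ along the feasible half-line $\{x+su: s\ge0\}$. Every feasible program has an answer. When the number of constraints is bounded, any finite method (for example, the simplex method with Bland's rule [B]) finds an answer or detects infeasibility in constant time.

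**2.2. Choosing a few constraints.** We shall regard a constraint as the point $(a_i,b_i)\in R^{d+1}$. In the following proposition points may coincide, and they are counted with multiplicity.

**PROPOSITION 1.** *For fixed integers $D\ge0$ and $K\ge2$ there is a constant $r(D,K)$ with the following property. From any $n$ points in $R^D$ we can choose at most $r(D,K)$, in $O(n)$ time, so that every affine function which is nonnegative at the chosen points is negative at no more than $2n/K$ of the $n$ points.*

*Proof.* We use induction on $D$, for all $K$ at once. If $n<K$, choose all the points. If $D=0$, the points coincide and it suffices to choose one.

Otherwise let $m=\lfloor n/K\rfloor$. Choose any $n-Km$ of the points and set them aside. Call the last coordinate of a point its height. By $K-1$ applications of linear-time selection, we arrange the remaining points in a table with $m$ rows and $K$ columns, and find numbers $h_1,\dots,h_{K-1}$, so that the heights are at most $h_i$ in the first $i$ columns and at least $h_i$ in the others. The order within a column is arbitrary.

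Do the following for each pair of columns $i<j$. In every row, the segment joining the $i$th entry to the $j$th contains a point of height $h_i$; *mark* one such point. These $m$ marks lie in a hyperplane, which is a copy of $R^{D-1}$. Apply the induction hypothesis to them with $K^2$ in place of $K$. Whenever it chooses a mark, choose both ends of the corresponding segment.

In all we choose at most $K+K^2\,r(D-1,K^2)$ points. The number of recursive calls is bounded, so the time is $O(n)$.

Now let an affine function be nonnegative at the chosen points, and call an entry or a mark *negative* if the function is negative there. No chosen mark is negative, since it lies between two chosen points. By induction, each pair of columns has at most $2m/K^2$ negative marks. There are fewer than $K^2/2$ pairs, and hence at most $m$ negative marks altogether.

On the other hand, a mark between two negative entries is negative, so a row with $v$ negative entries has at least $v-1$ negative marks. Summing over the $m$ rows, we find at most $m+m\le 2n/K$ negative entries. The points set aside were chosen, so none of them is negative. ∎

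**2.3. Combining answers.** From now on let $k=2d+2$.

**PROPOSITION 2.** *Let $z_1,\dots,z_k$ be answers for subsets of $H$, and suppose that each constraint of $H$ is violated by at most one of them. Then an answer for $H$ can be computed from them in constant time.*

*Proof.* The $2d+1$ homogeneous equations $\sum\lambda_tz_t=0$, $\sum\lambda_t=0$ in the $k$ unknowns $\lambda_t$ have a nonzero solution. Scale it so that the positive $\lambda_t$ sum to $1$. Then

$$z=(x,u)=\sum_{\lambda_t>0}\lambda_tz_t=\sum_{\lambda_t<0}(-\lambda_t)z_t \tag{1}$$

expresses one pair $z$ as a convex combination in two ways, with disjoint sets of indices. For any constraint of $H$, one of the two sums involves only pairs which satisfy it. Hence $z$ satisfies every constraint of $H$.

Consider the pairs $z_t=(x_t,u_t)$ in the first sum. All of them have $c\cdot u_t\le0$, so if one is of type (ii), then $c\cdot u<0$. Otherwise $u=0$, and each of these $x_t$ is optimal for a subset of $H$. For every $y$ feasible for $H$ we then have $c\cdot x_t\le c\cdot y$, and therefore $c\cdot x\le c\cdot y$. Thus $x$ is optimal for $H$. ∎

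**2.4. The algorithm.** Let $K=8k^2$ and $r=r(d+1,K)$. If $n\le Kr$, we solve the problem directly. Otherwise we proceed as follows.

1. Apply Proposition 1 to the points $(a_i,b_i)$, and let $S$ be the set of chosen constraints.
2. For $t=1,\dots,k$, solve the subproblem $S$ recursively. If it is infeasible, report that $H$ is infeasible and stop. Otherwise let $z_t$ be the answer returned, and add to $S$ all constraints of $H$ which $z_t$ violates.
3. Return the combination (1) of $z_1,\dots,z_k$.

A constraint violated by $z_t$ belongs to $S$ from then on, so all later answers satisfy it. Thus each constraint is violated at most once, and the output is correct by Proposition 2.

It remains to bound the size of $S$. Each $z_t=(x_t,u_t)$ satisfies the constraints chosen in Step 1. Proposition 1 therefore applies to both of the functions

$$(a,b)\mapsto a\cdot x_t-b \quad\text{and}\quad (a,b)\mapsto a\cdot u_t,$$

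and shows that $z_t$ violates at most $4n/K$ constraints. Initially $|S|\le r\le4n/K$. Hence each of the $k$ subproblems has at most $4kn/K=n/(2k)$ constraints. If $\operatorname{time}(n)$ denotes the worst-case running time for at most $n$ constraints, then

$$\operatorname{time}(n)\le k\cdot\operatorname{time}\!\left(\frac{n}{2k}\right)+Cn$$

for some constant $C$. The total size of the problems falls by at least half from one level of the recursion to the next, so $\operatorname{time}(n)=O(n)$. This proves the theorem. In $R^3$, for example, the problem is reduced to eight problems, each having at most one sixteenth of the constraints.

## 3. Related problems.

**3.1. Quadratic programming.** Let the objective be $f(x)=x^TAx+c\cdot x$, where $A$ is symmetric and positive semidefinite and $d$ is fixed. Add the requirement $Au=0$ to the definition of an answer, so that $f(x+su)=f(x)+s\,c\cdot u$. Proposition 2 remains valid, because $Au=0$ is preserved by convex combinations and $f(x)\le\sum_{\lambda_t>0}\lambda_tf(x_t)$. Proposition 1 and § 2.4 make no other use of the objective. We therefore obtain an $O(n)$ algorithm, provided that feasible problems of bounded size have answers which can be found in constant time.

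To check this, first test feasibility and look for a $u$ with $Au=0$, $c\cdot u=-1$ and $a_i\cdot u\ge0$ for all $i$. Both are linear problems. If the program is feasible and there is no such $u$, Farkas' lemma gives $c=Aw+\sum\mu_ia_i$ with all $\mu_i\ge0$. On the feasible set we then have

$$f(x)\ge x^TAx+w^TAx+\sum\mu_ib_i\ge-\tfrac14w^TAw+\sum\mu_ib_i .$$

A quadratic function which is bounded below on a nonempty polyhedron attains its minimum there [FW]. By the Kuhn–Tucker conditions, a feasible $x$ is optimal if and only if $2Ax+c$ is a nonnegative combination of the vectors $a_i$ of some constraints tight at $x$. For each subset of the constraints this is a linear system in $x$ and the multipliers, and we try all the subsets.

**3.2. The smallest circle and separability.** Given points $p_1,\dots,p_n$ in the plane, consider the convex quadratic program

$$
\begin{aligned}
&\underset{x\in R^2,\ s\in R}{\text{minimize}} && |x|^2+s\\
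&\text{s.t.} && 2p_i\cdot x+s\ge|p_i|^2 \qquad (i=1,\dots,n).
\end{aligned}
$$

The $i$th constraint says that $|x-p_i|^2\le|x|^2+s$. Thus an optimal $x$ is the center of the smallest enclosing circle, and § 3.1 finds it in $O(n)$ time. The same program gives the smallest enclosing ball in any fixed dimension.

Two finite sets $P,Q\subset R^d$ are strictly separable by a hyperplane if and only if the inequalities $w\cdot p\ge\beta+1$ $(p\in P)$ and $w\cdot q\le\beta-1$ $(q\in Q)$ have a solution $(w,\beta)$. For fixed $d$, the theorem decides this in linear time.

## 4. Conclusion.

The linear bound follows from two facts about convex combinations. An affine function which is negative at two points is negative between them; this yields a few constraints whose solutions violate only a small fraction of the rest. Any $2d+2$ points of $R^{2d}$ are affinely dependent; this turns answers with disjoint sets of violated constraints into an exact answer.

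The gain is in the proof only. The parameter $K$ is squared at every step of the induction, so our bound on $r$ is doubly exponential in $d$ and is enormous already for $d=3$. For computation, the algorithms of [M1], [D], [C] and [S] are to be preferred, and the deterministic bounds of [CM] and [Ch] depend on $d$ much more favorably.

## Appendix. Two variants of the linear programming algorithm.

**A.1. Avoiding selection.** Chan's grouping [Ch] removes the need for a selection algorithm. Solve the problem directly when $n\le K^2r$. Otherwise, in Step 1, divide $H$ into groups of $Kr$ constraints, with fewer than $Kr$ left over. Apply Proposition 1 to each group, building the tables by sorting; this takes constant time per group. Let $S$ consist of the chosen constraints and those left over.

An affine function which is nonnegative on $S$ is negative on at most a fraction $2/K$ of each group. Moreover, $|S|\le n/K+Kr\le4n/K$. These are the only properties of the initial set used in § 2.4.

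**A.2. Keeping the numbers short.** Step 3 combines numbers produced at deeper levels of the recursion, so with rational data they may become long. This does not affect the theorem, and it can be prevented by specifying which answers the small problems return.

For a feasible program, let $u$ be the point nearest to $-c$ in the cone $\{v: a_i\cdot v\ge0\text{ for all }i\}$. Then $c\cdot u=-|u|^2$. If $u\ne0$, let $x$ be the shortest feasible vector. If $u=0$, then $c\cdot v\ge0$ throughout the cone, so an optimum exists; let $x$ be the shortest optimal vector. We call $(x,u)$ the *normal* answer. For a problem of bounded size it can be found in constant time, since the nearest point of a polyhedron is an orthogonal projection on the flat where some of its inequalities are tight.

Suppose that $z_1,\dots,z_k$ are the normal answers of their subproblems. We claim that one of them violates no constraint of $H$. Let $(x,u)$ be the answer (1), let $(x^*,u^*)$ be the normal answer for $H$, and let $t$ range over the indices with $\lambda_t>0$. Then

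$$|u_t+c|\le|u^*+c|\le|u+c|.$$

Since $u=\sum\lambda_tu_t$, strict convexity of the squared norm forces $u_t=u=u^*$ for all these $t$.

If $u\ne0$, then $x^*$ is feasible for each subproblem and $x$ is feasible for $H$. If $u=0$, then $x$ is optimal for $H$, and the inequalities $c\cdot x_t\le c\cdot x$ must all be equalities, so $x^*$ is optimal for each of these subproblems. In either case $|x_t|\le|x^*|\le|x|$, and strict convexity gives $x_t=x$. Thus $z_t=z$, which proves the claim.

A normal answer for a subset which satisfies all of $H$ is also the normal answer for $H$. We may therefore have the small problems return normal answers, and replace Step 3 by returning a $z_t$ which violates no constraint. By induction every call on a feasible problem returns its normal answer. Apart from indices and counters, every number in the computation is then obtained from the input by a bounded number of arithmetic operations.
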